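# A Counting Proof of the Feasibility Guarantee of FAST

Claude

*Autonomous unpublished manuscript*

**Abstract.** FAST is a two-step sampling algorithm for convex chance-constrained optimization. Its feasibility guarantee was derived by Carè, Garatti, and Campi from the Campi–Garatti theorem on scenario programs. We give a short proof of both results from Helly's theorem, a triangular linear system, and the law of large numbers. Degenerate programs are covered. We assume independent, identically distributed scenarios and a first-step program that has at least as many scenarios as variables and, almost surely, a unique solution. For general convex constraints, we also assume closed constraint sets and a known robustly feasible point, as in the original theorem. The proof includes the equality case and the fact that the second sample size cannot be reduced.

*Subject classifications:* stochastic programming; chance constraints; scenario approach.

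## 1. Introduction

Let $\mathcal X\subseteq\mathbb R^d$, $d\ge1$, be convex, let $\delta\in\Delta$ be random with law $\mathbb P$, and let $f(x,\delta)$ be a real-valued cost that is convex in $x$. For $\epsilon\in(0,1)$, the problem of interest is

$$\min_{x\in\mathcal X,\;l\in\mathbb R} l\quad\text{subject to: }\ \mathbb P\{f(x,\delta)\le l\}\ge1-\epsilon. \tag{1}$$

Given independent draws $\delta^{(1)},\dots,\delta^{(N)}$ from $\mathbb P$, called scenarios, its sampled version is

$$\min_{x\in\mathcal X,\;l\in\mathbb R} l\quad\text{subject to: }\ f(x,\delta^{(i)})\le l,\quad i=1,\dots,N. \tag{2}$$

The FAST algorithm of Carè et al. (2014) solves (2) with $N_1\ge d+1$ scenarios and then raises $l$ until $N_2$ further scenarios are satisfied. When the first solution is unique, their main theorem gives the least $N_2$ that makes the output feasible for (1) with confidence $1-\beta$, whatever the problem.

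Most of the difficulty of that theorem lies in a result it quotes, Theorem 1 of Campi and Garatti (2008). This result is the case $N_2=0$, so no proof can bypass it. Campi and Garatti first solve a moment problem for fully-supported programs. They reach other programs through auxiliary "ball-solutions," and remove degeneracy by "heating" and "cooling" the distribution of the constraints. Calafiore (2010) brought combinatorial sampling methods to the subject. For nondegenerate programs, further proofs are in Campi and Garatti (2018) and, in a particularly short form, in Calafiore (2026a).

This paper proves the FAST theorem from first principles, with no nondegeneracy assumption. The bounds are the known ones, and the contribution is the proof.

### 1.1. The Idea Behind the Proof

Freeze a long list of $n$ constraints. For each choice of $N$ of them, ask how many of the $n$ are violated by the resulting solution.

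After a slight enlargement of the constraints, the subsets of the list fall into *cells*. A cell consists of the subsets that contain certain constraints, at most $d+1$ of them, and avoid certain others, which include the violated ones. Splitting cells brings the first number to exactly $d+1$. A triangular system then shows that all such partitions have the same statistics. We may therefore read the answer from the easiest partition, which groups subsets by their $d+1$ smallest indices. This gives a hypergeometric bound, which becomes binomial as $n\to\infty$. The second step of FAST contributes a factor $(1-\epsilon)^{N_2}$.

### 1.2. Structure of the Paper

Section 2 fixes notation and states the bound for a single scenario program. Section 3 states the results for FAST and compares the proof with earlier work. General convex constraints are treated in §4, and §5 gives the example used for sharpness. The proofs are in §6.

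## 2. Background Material on the Scenario Approach

Put $k=d+1$. Given $c\in\mathbb R^k$ and convex sets $\mathcal S,\mathcal Z_\delta\subseteq\mathbb R^k$, consider

$$\min_{z\in\mathcal S}c^Tz\quad\text{subject to: }\ z\in\mathcal Z_{\delta^{(i)}},\quad i=1,\dots,N. \tag{3}$$

Program (2) is the case $z=(x,l)$, $c^Tz=l$, $\mathcal S=\mathcal X\times\mathbb R$, and $\mathcal Z_\delta=\{(x,l)\in\mathcal S: f(x,\delta)\le l\}$. It is feasible for every finite sample. As is customary, measurability of the solution map and of $\{(z,\delta):z\in\mathcal Z_\delta\}$ is taken for granted.

**Definition 1.** The *violation probability* of $z\in\mathcal S$ is $V(z)=\mathbb P\{\delta:z\notin\mathcal Z_\delta\}$.

**Definition 2.** A constraint of (3) is a *support constraint* if deleting it changes the set of solutions. The problem is *fully supported* if, for every $N\ge k$, program (3) almost surely has a unique solution and exactly $k$ support constraints.

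Write

$$B_\epsilon^{N,d}=\sum_{i=0}^d\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$

The next statement is the Campi–Garatti theorem. It is proved in §6, not assumed.

**Proposition 1.** *Fix $N\ge d+1$. Suppose that (3) is feasible for every finite sample and that, with $N$ scenarios, it almost surely has a unique solution $z_N^*$. Then, for every $\epsilon\in(0,1)$,*

$$\mathbb P^N\{V(z_N^*)>\epsilon\}\le B_\epsilon^{N,d}. \tag{4}$$

*Equality holds for fully-supported problems.*

The only geometric result we quote is **Helly's theorem**: a finite family of at least $m+1$ convex sets in $\mathbb R^m$ has a common point if every $m+1$ of its members do (see Matoušek 2002).

## 3. FAST

### 3.1. The FAST Algorithm

The inputs are $\epsilon,\beta\in(0,1)$ and an integer $N_1\ge d+1$.

1. Let $N_2$ be the least nonnegative integer with $(1-\epsilon)^{N_2}B_\epsilon^{N_1,d}\le\beta$.
2. Draw $N_1+N_2$ independent scenarios from $\mathbb P$.
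3. Solve (2) with the first $N_1$ scenarios, obtaining $z_{N_1}^*=(x_{N_1}^*,l_{N_1}^*)$.
4. (Detuning) Return $z_F^*=(x_{N_1}^*,l_F^*)$, where $l_F^*=\max_{i\le N_1+N_2}f(x_{N_1}^*,\delta^{(i)})$.

**Assumption 1.** The program in step 3 almost surely has a unique solution.

### 3.2. Theoretical Results

The theorems are numbered as in Carè et al. (2014). The first two hold with any integer $N_2\ge0$ in place of the value in step 1.

**Theorem 1.** *Under Assumption 1,*

$$\mathbb P^{N_1+N_2}\{V(z_F^*)>\epsilon\}\le(1-\epsilon)^{N_2}B_\epsilon^{N_1,d}. \tag{5}$$

**Definition 3.** Problem (1) is in class $\mathscr C$ if it is fully supported and

$$\mathbb P\{f(x,\delta)=l\}=0\quad\text{for all }x\in\mathcal X,\ l\in\mathbb R. \tag{6}$$

**Theorem 2.** *For problems in class $\mathscr C$, (5) is an equality.*

The main theorem is the following.

**Theorem 3.** *Under Assumption 1, with $N_2$ as in step 1,*

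$$\mathbb P^{N_1+N_2}\{V(z_F^*)>\epsilon\}\le\beta. \tag{7}$$

*For every $d,\epsilon,\beta$, and $N_1\ge d+1$, there is a problem on which (7) fails for each smaller nonnegative $N_2$. It can be chosen so that (2) has a unique solution for every nonempty finite sample.*

### 3.3. Discussion

**What is simpler.** The short proof in Calafiore (2026a, Corollaries 4.5 and 4.6) uses the Hausdorff moment theorem and an auxiliary decision rule built from random marks. It requires each sample to have a unique minimal determining subset, so it does not cover degenerate programs. Those need a separate argument: a bound on the size of determining subsets does not by itself imply (4) (Calafiore 2026b), and degeneracy cannot always be removed from an abstract problem without raising its dimension (Matoušek and Škovroň 2007).

Here degeneracy is removed from one fixed list of compact sets, by choosing $n$ radii. The law of the scenarios is never modified. No moment problem, ball-solution, auxiliary random decision rule, or interior point is needed.

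**Sources of the ingredients.** Counting bases by their number of violated constraints, and padding small bases, go back to Clarkson (1993) and Gärtner and Welzl (2001). Lemma 2 is a version of their argument, written in terms of the partitions studied by Brise and Gärtner (2011). The use of Helly's theorem to bound the size of a basis is standard (Amenta 1994, Calafiore and Campi 2005), and so is perturbation as a remedy for degeneracy. Calafiore (2026b) passes from finite populations to independent samples to prove a different bound. Section 6.3 condenses the conditioning argument of Carè et al. (2014). What we add is the finite reduction in Lemma 1, which makes the count apply directly to the solutions of possibly degenerate convex programs, and the short complete proof that results.

**Scope of the comparison.** Calafiore (2026b, §1.2) reports that Zhang and Yang have proved (4) without an interior-point condition, assuming a unique optimizer for every finite sample, including the empty one. We know their work only through that report and have not compared the two proofs. We claim no priority for dropping the interior-point condition.

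## 4. A More General Set-Up

For program (3), the second step moves the solution toward a point that satisfies all constraints.

**Assumption 2.** The sets $\mathcal Z_\delta$ are closed, and a point $\bar z\in\mathcal S\cap\bigcap_{\delta\in\Delta}\mathcal Z_\delta$ is given.

### 4.1. Generalized FAST Algorithm

The algorithm uses steps 1–3 of §3.1, with (3) in place of (2). Its last step is as follows.

4. (Detuning) Return the point $z_F^*$ that minimizes $c^Tz$ on the segment from $z_{N_1}^*$ to $\bar z$, subject to $z\in\mathcal Z_{\delta^{(i)}}$ for $N_1<i\le N_1+N_2$.

### 4.2. Theoretical Results

**Theorem 4.** *Under Assumptions 1 and 2, generalized FAST satisfies (5) for every $N_2\ge0$, and hence (7) for the $N_2$ of step 1. For every $d,\epsilon,\beta$, and $N_1\ge d+1$, there is a problem on which (7) fails for each smaller nonnegative $N_2$. It can be chosen with $\mathcal S$ closed and such that, for every nonempty finite sample, (3) has a unique solution and a feasible set with nonempty interior.*

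## 5. An Example

Let $\delta=(t,y)$ be uniform on $[-1,1]^2$ and let $\mathcal X=\mathbb R^d$. For $\eta\ge0$, put

$$f_\eta(x,\delta)=|y-p_x(t)|+\eta\|x\|^2,\qquad p_x(t)=x_1+x_2t+\dots+x_dt^{d-1}.$$

Condition (6) holds because $y$ has a density given $t$. Assumption 2 holds with $\bar z=(0,1)$, and every sampled feasible set has nonempty interior.

For $\eta=0$ this is minimax polynomial regression, whose exact violation law was studied by Garatti et al. (2019). The term $\eta\|x\|^2$ serves only to secure uniqueness for every sample, as Carè et al. (2014) require.

**Proposition 2.** *For $\eta=0$, the problem is in class $\mathscr C$. For $\eta>0$, program (2) has a unique solution for every nonempty finite sample. For each $N\ge d+1$, its violation probability $V_\eta$ satisfies*

$$\liminf_{\eta\downarrow0}\mathbb P^N\{V_\eta>\epsilon\}\ge B_\epsilon^{N,d}.$$

## 6. Proofs

The bounds (4), (5), and (7) and the equality cases are proved in §§6.1–6.3. Section 6.4 is needed only for sharpness.

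### 6.1. Two Finite Lemmas

Write $[n]=\{1,\dots,n\}$ and fix $k\le N\le n$. An *$N$-set* is a subset of $[n]$ with $N$ elements. For disjoint $A,W\subseteq[n]$, define the *cell*

$$C(A,W)=\{I\subseteq[n]:\ A\subseteq I,\ I\cap W=\varnothing\}.$$

**Lemma 1.** *Let $\mathcal S,Z_1,\dots,Z_n\subseteq\mathbb R^k$ be convex sets with a common point. Suppose that, for each $N$-set $I$, the function $c^Tz$ has a unique minimizer $z_I$ on $\mathcal S\cap\bigcap_{i\in I}Z_i$. Then the subsets of $[n]$ can be partitioned into cells $C(A,W)$ with $|A|\le k$, in such a way that each $N$-set $I\in C(A,W)$ satisfies $\{j:z_I\notin Z_j\}\subseteq W$.*

*Proof.* **Enlarging the constraints.** Let $Q$ be the finite set formed by the points $z_I$ and one common point. Put $K_0=\operatorname{conv}Q\subseteq\mathcal S$ and $K_j=\operatorname{conv}(Q\cap Z_j)\subseteq Z_j$. These sets are compact and have a common point. Each $z_I$ is still the unique minimizer on $K_0\cap\bigcap_{i\in I}K_i$.

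Order $\mathbb R^k$ by the value of $c^Ty$, breaking ties lexicographically, and denote this order by $\prec$. Every nonempty compact set has a least point, and the vectors preceding $0$ form a convex cone. Given radii $r_1,\dots,r_n>0$, define, for every $I\subseteq[n]$,

$$K_j^+=\{y:\operatorname{dist}(y,K_j)\le r_j\},\qquad y_I=\text{the least point of }K_0\cap\bigcap_{i\in I}K_i^+.$$

We choose the radii so that

- **(a)** $y_I\notin K_j^+$ whenever $I$ is an $N$-set and $z_I\notin Z_j$;
- **(b)** $\operatorname{dist}(y_A,K_j)\ne r_j$ whenever $A\subseteq[n]$ and $j\notin A$.

Property (a) holds for all sufficiently small radii. Indeed, as the radii tend to zero, each limit point of $y_I\in K_0$ lies in $K_0\cap\bigcap_{i\in I}K_i$ and costs at most $c^Tz_I$. Hence $y_I\to z_I$, which is at positive distance from $K_j$ if $z_I\notin Z_j$.

For (b), draw the radii independently and uniformly from $M>n2^n$ sufficiently small values. If $j\notin A$, then $y_A$ does not depend on $r_j$, so (b) fails for $(A,j)$ with probability at most $1/M$. There are at most $n2^n$ pairs, so some choice satisfies (b).

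**Forming the cells.** Call $A$ a *basis* if $y_{A'}\ne y_A$ for every proper subset $A'$ of $A$. To each basis attach the cell $C(A,W)$ with $W=\{j:y_A\notin K_j^+\}$. This cell consists exactly of the sets $I\supseteq A$ with $y_I=y_A$. By (a), $W$ has the required property. Three facts remain.

*Every $I$ lies in a cell.* Take a minimal $A\subseteq I$ with $y_A=y_I$.

*The cells are disjoint.* Suppose that bases $A,A'$ have $y_A=y_{A'}=y$. By (b), $y$ is interior to $K_j^+$ for all $j\in A'\setminus A$. If $y_{A\cap A'}\prec y$, a small step from $y$ toward $y_{A\cap A'}$ would give a point that precedes $y$ and is feasible for $A'$, which is impossible. Thus $y_{A\cap A'}=y$, and minimality gives $A=A\cap A'=A'$.

*Every basis has $|A|\le k$.* The convex sets $\{y\in K_0:y\prec y_A\}$ and $K_j^+$, $j\in A$, have no common point. If the first is omitted, the others contain $y_A$. If $K_j^+$ is omitted, the others contain $y_{A\setminus\{j\}}$. Helly's theorem therefore gives $|A|+1\le k+1$. □

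**Lemma 2.** *Suppose that disjoint cells $C(A,W)$ with $|A|\le k$ cover all subsets of $[n]$ having at least $k$ elements. Put $w(I)=|W|$ for $I\in C(A,W)$. For each integer $t$ with $0\le t\le n-k$, the fraction of $N$-sets with $w(I)>t$ is at most*

$$h_n(t)=\sum_{i=0}^{k-1}\binom{t+k}{i}\binom{n-t-k}{N-i}\bigg/\binom nN .$$

*Equality holds if all the cells have $|A|=k$.*

*Proof.* As long as some cell has $|A|<k$ and an index $j\notin A\cup W$, split it into $C(A\cup\{j\},W)$ and $C(A,W\cup\{j\})$. No value $w(I)$ decreases. When this process stops, a cell with $|A|<k$ contains only the set $A$ and can be discarded. It therefore suffices to prove equality when all cells have $|A|=k$.

Let $g_b$ be the number of cells with $|W|=b$. Counting the subsets of size $m$ cell by cell gives

$$\sum_{b=0}^{n-k}g_b\binom{n-k-b}{m-k}=\binom nm,\qquad m=k,\dots,n.$$

The equations for $m=n,n-1,\dots,k$ determine $g_0,g_1,\dots,g_{n-k}$ in turn. So the number $g_b\binom{n-k-b}{N-k}$ of $N$-sets with $w(I)=b$ is the same for all such partitions.

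One such partition groups sets by their $k$ smallest elements $A$, with $W=[\max A]\setminus A$. In it, $w(I)=\max A-k$. This exceeds $t$ exactly when $I$ has fewer than $k$ elements in $[t+k]$, and the fraction of such $N$-sets is $h_n(t)$. □

### 6.2. Proof of Proposition 1

Draw an infinite sequence of independent scenarios and put $Z_j=\mathcal Z_{\delta^{(j)}}$. For an $N$-set $I\subseteq[n]$, let $v_n(I)$ be the number of $j\le n$ with $z_I\notin Z_j$.

Take $t=\lfloor\epsilon n\rfloor$, with $n$ so large that $t\le n-k$. By Lemmas 1 and 2, almost surely at most a fraction $h_n(t)$ of the $N$-sets have $v_n(I)>\epsilon n$. All the variables $v_n(I)$ have the same law, so taking expectations gives

$$\mathbb P^\infty\{v_n([N])/n>\epsilon\}\le h_n(\lfloor\epsilon n\rfloor). \tag{8}$$

As $n\to\infty$, the $i$th term of the right-hand side tends to $\binom Ni\epsilon^i(1-\epsilon)^{N-i}$, so the sum tends to $B_\epsilon^{N,d}$. By the law of large numbers, applied conditionally on the first $N$ scenarios, $v_n([N])/n\to V(z_N^*)$ almost surely. Fatou's lemma gives (4).

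Now let the problem be fully supported. Almost surely, every $I\subseteq[n]$ with $|I|\ge k$ has a unique solution $z_I$ and exactly $k$ support constraints. Deleting non-support constraints one at a time yields $A\subseteq I$ with $|A|=k$ and $z_A=z_I$. Any such $A$ contains all support constraints of $I$, so it is unique.

Hence the cells $C(A,\{j:z_A\notin Z_j\})$, $|A|=k$, partition the sets of size at least $k$, and $w(I)=v_n(I)$ for $N$-sets. By Lemma 2, (8) is an equality at every level. For $\epsilon<\epsilon'<1$, it follows that

$$\mathbb P^N\{V(z_N^*)>\epsilon\}\ge\lim_{n\to\infty}\mathbb P^\infty\{v_n([N])/n>\epsilon'\}=B_{\epsilon'}^{N,d}.$$

Letting $\epsilon'\downarrow\epsilon$ proves equality in (4). □

### 6.3. Proof of Theorems 1 and 2 and of the Bounds in Theorems 3 and 4

Condition on the first $N_1$ scenarios. Each algorithm moves along a path that starts at $z_{N_1}^*$:

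$$z[\alpha]=(x_{N_1}^*,\,l_{N_1}^*+\alpha),\ \ \alpha\ge0,\qquad\text{or}\qquad z[\alpha]=(1-\alpha)z_{N_1}^*+\alpha\bar z,\ \ 0\le\alpha\le1.$$

For each $\delta$ there is a $\tau(\delta)\ge0$ such that $z[\alpha]\in\mathcal Z_\delta$ if and only if $\alpha\ge\tau(\delta)$. This is immediate on the first path. On the second, it holds because $\mathcal Z_\delta$ is closed, convex, and contains $\bar z$.

The cost increases strictly along the path. The only exception, by uniqueness of $z_{N_1}^*$, is $\bar z=z_{N_1}^*$, when the second path is a single point. In every case,

$$z_F^*=z[\alpha^*],\qquad\alpha^*=\max\{0,\tau(\delta^{(N_1+1)}),\dots,\tau(\delta^{(N_1+N_2)})\}.$$

Let $q$ be the least $\alpha\ge0$ with $\mathbb P\{\tau\le\alpha\}\ge1-\epsilon$. Since $V(z[\alpha])=\mathbb P\{\tau>\alpha\}$, we have $V(z[\alpha])>\epsilon$ exactly when $\alpha<q$. The conditional probability that $V(z_F^*)>\epsilon$ is therefore

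$$\mathbf 1\{V(z_{N_1}^*)>\epsilon\}\cdot\mathbb P\{\tau<q\}^{N_2}.$$

By the definition of $q$, $\mathbb P\{\tau<q\}\le1-\epsilon\le\mathbb P\{\tau\le q\}$. Taking expectations gives

$$\mathbb P^{N_1+N_2}\{V(z_F^*)>\epsilon\}\le(1-\epsilon)^{N_2}\,\mathbb P^{N_1}\{V(z_{N_1}^*)>\epsilon\}, \tag{9}$$

with equality if $\tau$ has no atom in $(0,\infty)$. Proposition 1 now gives (5) for both algorithms, and step 1 gives (7).

On the first path, $\tau(\delta)=\alpha>0$ means $f(x_{N_1}^*,\delta)=l_{N_1}^*+\alpha$, which has probability zero under (6). For problems in class $\mathscr C$, both (9) and (4) are thus equalities. This proves Theorem 2. □

### 6.4. Proof of Proposition 2 and of Sharpness in Theorems 3 and 4

**The case $\eta=0$.** Almost surely the $t_i$ are distinct. For a set $A$ of $d+1$ indices, the vectors $(p_x(t_i))_{i\in A}$ fill a hyperplane $\sum_{i\in A}\lambda_iu_i=0$. All $\lambda_i$ are nonzero, because any $d$ values can be interpolated. Normalize so that $\sum|\lambda_i|=1$.

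The residuals $e_i=y_i-p_x(t_i)$ are constrained only by $\sum\lambda_ie_i=\sum\lambda_iy_i$. The least value of $\max_{i\in A}|e_i|$ is therefore $l_A=|\sum\lambda_iy_i|$. It is attained by just one residual vector, a multiple of $(\operatorname{sign}\lambda_i)_{i\in A}$, and hence by just one $x$. Given the $t_i$, different sets $A$ give linear forms in the $y_i$ with different supports. So the $l_A$ are almost surely positive and distinct.

For $|I|\ge d+1$, apply Helly's theorem in $\mathbb R^d$ to the sets $\{x:|y_i-p_x(t_i)|\le l\}$, $i\in I$. It shows that the optimal value for $I$ is attained and equals $\max_{A\subseteq I}l_A$. Any solution for $I$ solves the program for the maximizing $A$, so it is unique. Deleting an index outside $A$ changes nothing. Deleting an index in $A$ lowers the value, to zero if $I=A$. Thus the problem is fully supported, and by (6) it is in class $\mathscr C$.

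**The case $\eta>0$.** Put $F(x)=\max_{i\le N}|y_i-p_x(t_i)|$. The strictly convex, coercive function $F(x)+\eta\|x\|^2$ has a unique minimizer $x^\eta$.

For $N\ge d+1$, let $x^0$ be the almost surely unique minimizer of $F$. The inequality

$$F(x^\eta)+\eta\|x^\eta\|^2\le F(x^0)+\eta\|x^0\|^2$$

gives $\|x^\eta\|\le\|x^0\|$ and $F(x^\eta)\to F(x^0)$ as $\eta\downarrow0$. Hence $x^\eta\to x^0$. By (6) and dominated convergence,

$$V_\eta=\mathbb P\{|y-p_{x^\eta}(t)|>F(x^\eta)\}\longrightarrow V_0 .$$

Fatou's lemma and the equality case of Proposition 1 complete the proof of Proposition 2.

**Sharpness.** The function $f_\eta$ is continuous in $x$. On either path, $\tau(\delta)=\alpha>0$ therefore forces $f_\eta(x,\delta)=l$ at the point $(x,l)=z[\alpha]$. By (6), relation (9) is an equality for both algorithms and every $\eta$.

Each of the finitely many nonnegative integers $N_2'$ below the value in step 1 satisfies $(1-\epsilon)^{N_2'}B_\epsilon^{N_1,d}>\beta$. By Proposition 2, a sufficiently small $\eta>0$ gives

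$$\mathbb P^{N_1+N_2'}\{V(z_F^*)>\epsilon\}=(1-\epsilon)^{N_2'}\,\mathbb P^{N_1}\{V_\eta>\epsilon\}>\beta$$

for all of them. This completes the proof of Theorems 3 and 4. □
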